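# Sharp Step-Size Limits and Convergence Rates for Primal Averaging in Gradient Boosting Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic primal averaging gradient boosting (SPA-GBM) adds weak learners to one model with step $\eta$ and averages that model into a second one with weight $c$. İlhan (2025) states that, for a $\sigma$-smooth, $\mu$-strongly convex loss and weak learners with minimal cosine angle $\Theta$, it converges linearly whenever $2\sigma\eta<1$ and $c\le 1-1/\sqrt3$. We show that this fails for every $\mu<\sigma$ and $\Theta<1$, and we determine what holds instead. Under the same assumptions, the largest safe step up to $2/\sigma$ is, within absolute constant factors,

$$\frac1\sigma\min\Big\{1,\ \frac{c}{(1-\mu/\sigma)^2(1-\Theta^2)}\Big\},$$

and the worst-case contraction per round has order $\min\{c,\mu\eta\Theta^2\}$. We then change one line of the algorithm, without altering it on quadratic losses, and obtain this rate for every $c$ and every $\eta<2/\sigma$. For inexact fits we find the convergence threshold exactly.

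*Keywords:* gradient boosting, primal averaging, momentum, minimal cosine angle, Lyapunov analysis, lower bounds.

# Chapter 1. Introduction

A Gradient Boosting Machine (GBM) repeatedly fits a weak learner to the negative gradient of the training loss [1]. Momentum is a natural addition, but it carries fitting errors forward along with the useful part of each fit. The established remedy is to fit a second learner in each round to an error-corrected residual [2].

İlhan [3] proposed SPA-GBM, which obtains momentum by averaging and uses one learner per round with no correction. Theorem 1 of [3] asserts linear convergence under a step-size bound that does not depend on the strength of the momentum. Its proof is not valid. In passing from Lemma 5 to Corollary 4, it removes a nonnegative term from the larger side of an inequality, and its final contraction uses a lower bound on the potential where an upper bound is needed.

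The correct answer depends on how two effects interact. Weak learners alone do not reduce the safe step below $2/\sigma$, and neither does a non-quadratic loss alone. Together they can feed energy into an oscillation faster than averaging removes it. The strength of this mechanism is the product

$$\gamma=(1-\mu/\sigma)\sqrt{1-\Theta^2}.$$

We establish the following results.

1. Under the assumptions of [3], SPA-GBM converges linearly below an explicit step of order $\sigma^{-1}\min\{1,c/\gamma^2\}$, for every $c\in(0,1)$. The contraction has order $\min\{c,\mu\eta\Theta^2\}$ (Theorem 1).
2. Both orders are optimal (Theorems 4 and 5). The examples are empirical risks, run from the standard initialization with globally optimal fits.
3. If residuals are averaged before fitting, the same rate holds for all $c$ and all $\eta<2/\sigma$, and the constant $2$ is sharp. On quadratic losses this algorithm is SPA-GBM itself (Theorem 2).
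4. If fits need not be globally optimal, a case left open in [3], convergence is governed by a closed-form necessary and sufficient condition (Theorem 3).

# Chapter 2. Sharp Step-Size Limits and Convergence Rates for Primal Averaging

We first recall the algorithm and earlier work. We then prove the convergence guarantees and construct instances that match them.

## 2.1 Background

### 2.1.1 Gradient Boosting with Primal Averaging

Identify a function with its values on the $N$ training inputs, and let $\langle f,g\rangle=\frac1N\sum_i f_ig_i$. Let $\mathcal B$ be the class of weak learners, $\mathcal F=\operatorname{span}\mathcal B$, and $L:\mathcal F\to\mathbb R$ the empirical risk. Gradients are taken in $\mathcal F$. Thus $-\nabla L$ is the projection onto $\mathcal F$ of the pointwise pseudo-residuals, and the two have the same least-squares fit.

**Algorithm 1** (SPA-GBM [3]). Given $\eta>0$ and $c\in(0,1)$, start from $s_0=x_0\in\mathcal F$, by default the best constant model. For $m=0,1,\dots$:

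1. Fit $b_m\in\mathcal B$ to $r_m=-\nabla L(x_m)$.
2. Set $s_{m+1}=s_m+\eta b_m$ and $x_{m+1}=(1-c)x_m+cs_{m+1}$.

### 2.1.2 Related Work

**Rates for boosting.** Lu and Mazumder [4] introduced the minimal cosine angle and proved the contraction factor $1-\mu\Theta^2/\sigma$ for plain GBM. Biau et al. [5] used uncorrected Nesterov momentum without a guarantee. Lu et al. [2] observed that this can diverge. With corrected residuals and restarts, they halve the error in $O(\Theta^{-2}\sqrt{\sigma/\mu})$ rounds. Recent global guarantees for Newton boosting [6] concern second-order updates. None of these results covers Algorithm 1.

**Heavy-ball momentum.** With perfect fits, Algorithm 1 is the heavy-ball method [7], which is known to converge for $\sigma\eta<2$ [8]. Goujaud et al. [9] showed that it can cycle for larger steps, and our use of rotating orbits follows their idea. Pasechnyuk-Vilensky and Takáč [10] give an exact spectral criterion for its convergence, and Hernanz [11] studies its optimal rate and its failure from rest. These results assume exact gradients, and for $\Theta=1$ they are finer than ours. Gannot [12] treats gradient descent and the triple momentum method under relative gradient errors.

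**Energy arguments.** Our potentials follow the template of [7], which [3] also uses. The first potential in the proof of Theorem 2 is a discrete Hamiltonian with a non-Euclidean kinetic term, an idea from [13, 14]. For the squared loss it is the constant-weight version of the potential in [15].

**Position of this work.** To our knowledge, these are the first matching upper and lower bounds for SPA-GBM with weak learners. The new ingredients are the residual potential of Lemma 2, which produces the product $\gamma$, and the two-frequency orbit of Theorem 4, which shows that this product is unavoidable. We do not obtain the accelerated rate of [2]. Theorem 5 shows that SPA-GBM cannot attain it in the step range of [3].

## 2.2 Methods

### 2.2.1 Problem Statement

We work under the four assumptions of [3].

**Assumption 1.** $\nabla L$ is $\sigma$-Lipschitz.

**Assumption 2.** $L$ is $\mu$-strongly convex, with $\mu>0$.

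**Assumption 3.** $\mathcal B$ is closed under multiplication by real scalars. For each nonzero $r\in\mathcal F$, some nonzero $h\in\mathcal B$ satisfies $\langle r,h\rangle\ge\Theta\|r\|\|h\|$, where $\Theta\in(0,1]$.

**Assumption 4.** The fit of a target $r$ is a minimizer of $\|r-b\|$ over $b\in\mathcal B$.

We ask which pairs $(\eta,c)$ give convergence on every such instance, and at what rate.

### 2.2.2 Convergence Analysis for SPA-GBM

The analysis combines a kinetic identity, a residual potential that limits the energy injected by the fits, and a two-point descent inequality. Together they give a decreasing Lyapunov function. A small distance term then turns the decrease into the optimal rate.

#### 2.2.2.1 Setup and Notation

Let $x^*$ minimize $L$, and put $\ell_m=L(x_m)-L(x^*)$ and $\Delta_m=x_m-x_{m-1}$. The quantities $x,r,b,\ell$ at index $-1$ equal their values at index $0$. Write

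$$\beta=1-c,\quad \chi=\frac\beta c,\quad \alpha=c\eta,\quad u=\frac{\sigma\eta}2,\quad \delta=1-\frac\mu\sigma,\quad S=1-\Theta^2,$$

$$\nu=\frac{\beta^2S}{1-\beta^2},\qquad \xi=\min\{c,\mu\eta\Theta^2\}.$$

Our step-size bound is

$$\bar\eta=\frac{2\bar u}{\sigma},\qquad \bar u=\max\Big\{\frac1{1+\delta\nu},\ \big(\sqrt{1+\delta^2\nu}-\delta\sqrt\nu\big)^2\Big\}. \tag{2.1}$$

Note that $\bar u\le1$ and $\bar u\delta^2\nu\le1$. The updates give

$$\Delta_{m+1}=\beta\Delta_m+\alpha b_m,\qquad s_m=x_m+\chi\Delta_m=x_{m-1}+\Delta_m/c. \tag{2.2}$$

We use two standard facts [16, Section 2.1]. First, $2\mu\ell_m\le\|r_m\|^2\le2\sigma\ell_m$. Second, a convex function $f$ with $M$-Lipschitz gradient satisfies

$$\frac{\|\nabla f(z)-\nabla f(x)\|^2}{2M}\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac M2\|z-x\|^2. \tag{2.3}$$

Finally, put $y_m=\Delta_m+(r_m-r_{m-1})/\sigma$. The function $\frac\sigma2\|\cdot\|^2-L$ is convex and $\sigma\delta$-smooth, and $\sigma y_m$ is the increment of its gradient. Hence $\|y_m\|\le\delta\|\Delta_m\|$. If $\delta=0$, every term containing $y_m$ is read as zero.

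#### 2.2.2.2 Key Lemmas

**Lemma 1** (Geometry of exact fits). *If $b$ and $b'$ are fits of $r$ and $r'$, then*

$$\langle r,b\rangle=\|b\|^2,\qquad \Theta\|r\|\le\|b\|\le\|r\|,\qquad \|b-\Theta^2r\|\le\sqrt S\,\|b\|, \tag{2.4}$$

$$\langle r-r',b\rangle\ge\tfrac12\|b\|^2-\tfrac12\|b'\|^2. \tag{2.5}$$

*Proof.* The fit is the longest orthogonal projection of $r$ onto a line in $\mathcal B$. So $\langle r,b\rangle=\|b\|^2$ and $|\langle r,h\rangle|\le\|b\|\|h\|$ for every $h\in\mathcal B$. Assumption 3 gives $\|b\|\ge\Theta\|r\|$, and therefore

$$\|b-\Theta^2r\|^2=(1-2\Theta^2)\|b\|^2+\Theta^4\|r\|^2\le S\|b\|^2.$$

Inequality (2.5) follows from $\langle r',b\rangle\le\|b'\|\|b\|\le\frac12(\|b\|^2+\|b'\|^2)$. ∎

**Lemma 2** (Residual potential). *Let*

$$U_m=\Theta^2\Big(\ell_m-\frac{\|r_m\|^2}{2\sigma}\Big)+\frac{\|b_m\|^2}{2\sigma}.$$

*Then $\Theta^2\ell_m\le U_m\le\min\{\ell_m,\ \delta^2\Theta^2\ell_m+\|b_m\|^2/\sigma\}$, and*

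$$U_m-U_{m-1}+\langle b_m,\Delta_m\rangle\le\sqrt S\,\|b_m\|\|y_m\|. \tag{2.6}$$

*Proof.* By (2.3),

$$\ell_{m-1}\ge\ell_m+\langle r_m,\Delta_m\rangle+\frac{\|r_m-r_{m-1}\|^2}{2\sigma}.$$

Expanding the square, this reads

$$\Big(\ell_m-\frac{\|r_m\|^2}{2\sigma}\Big)-\Big(\ell_{m-1}-\frac{\|r_{m-1}\|^2}{2\sigma}\Big)\le-\langle r_m,y_m\rangle .$$

By (2.5), $(\|b_m\|^2-\|b_{m-1}\|^2)/(2\sigma)\le\langle b_m,y_m-\Delta_m\rangle$. The left side of (2.6) is therefore at most $\langle b_m-\Theta^2r_m,y_m\rangle$, and (2.4) applies.

The bounds $\Theta^2\ell_m\le U_m\le\ell_m$ follow from (2.4) and $\|r_m\|^2\le2\sigma\ell_m$. For the remaining bound, use

$$\ell_m-\frac{\|r_m\|^2}{2\sigma}\le\delta\ell_m\le\delta^2\ell_m+\frac\mu\sigma\ell_m$$

together with $2\mu\Theta^2\ell_m\le\|b_m\|^2$. ∎

**Lemma 3** (Two-point descent). *Let $Q_m=\frac\sigma2(\|\Delta_m\|^2-\|y_m\|^2/\delta)$ and $P_m=\ell_m-\beta\ell_{m-1}-Q_m$. Then*

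$$\ell_{m+1}\le\ell_m-\langle r_m,\Delta_{m+1}\rangle+Q_{m+1},\qquad \ell_{m-1}\le\ell_m+\langle r_m,\Delta_m\rangle+Q_m, \tag{2.7}$$

$$P_{m+1}-P_m\le-\alpha\|b_m\|^2+(1+\beta)Q_m. \tag{2.8}$$

*Proof.* The left inequality of (2.3), applied to $\frac\sigma2\|\cdot\|^2-L$, gives (2.7). Add $\beta$ times the second inequality of (2.7) to the first, and use $\langle r_m,\Delta_{m+1}-\beta\Delta_m\rangle=\alpha\|b_m\|^2$. ∎

#### 2.2.2.3 Lyapunov Analysis

Fix $\eta<\bar\eta$ and put $\varepsilon=\frac14(1-\eta/\bar\eta)$. Let $\bar t=1$ if the first entry attains the maximum in (2.1), and $\bar t=2/(1+\bar u)$ otherwise. Put $t=(1+\varepsilon)\bar t$, so that $1+\varepsilon\le t\le5/2$.

**Definition 1** (Potential and dissipation). With $K_m=\sigma\|\Delta_m\|^2/(2c)$, let

$$\Lambda_m=P_m+t\,(K_m+2u\beta U_{m-1}),\qquad D_m=\alpha\|b_m\|^2+\tfrac\sigma2(1+\beta)\|\Delta_m\|^2.$$

**Lemma 4** (One-step decrease). *For all $m\ge0$, $\Lambda_{m+1}\le\Lambda_m-\varepsilon D_m$.*

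*Proof.* Define $X,Y,Z\ge0$ by

$$X^2=\alpha\|b_m\|^2,\qquad Y^2=\tfrac\sigma2(1+\beta)\|\Delta_m\|^2,\qquad Z^2=\tfrac\sigma2(1+\beta)\|y_m\|^2/\delta^2.$$

Then $Z\le Y$ and $D_m=X^2+Y^2$. Squaring the first identity in (2.2) gives

$$K_{m+1}-K_m=-Y^2+uX^2+2u\beta\langle b_m,\Delta_m\rangle.$$

The right side of (2.8) equals $-X^2+Y^2-\delta Z^2$. The right side of (2.6), multiplied by $2u\beta$, equals $2\delta\sqrt{\nu u}\,XZ$. Hence

$$\Lambda_m-\Lambda_{m+1}\ge F(t,u):=(1-tu)X^2+(t-1)Y^2+\delta Z^2-2t\delta\sqrt{\nu u}\,XZ.$$

Hold $X,Y,Z$ fixed. In the first case of (2.1) we have $1-\bar u=\delta\nu\bar u$, so

$$F(\bar t,\bar u)=\delta(\sqrt{\nu\bar u}\,X-Z)^2\ge0.$$

In the second case we have $1-\bar u=2\delta\sqrt{\nu\bar u}$, so

$$F(\bar t,\bar u)=\frac{1-\bar u}{1+\bar u}(X^2+Y^2-2XZ)+\delta Z^2\ge0.$$

Since $u=(1-4\varepsilon)\bar u$, we have

$$tu\le(1-\varepsilon)\bar t\bar u,\qquad t\sqrt u\le(1-\varepsilon)\bar t\sqrt{\bar u},\qquad t-1\ge\varepsilon+(\bar t-1).$$

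Comparing coefficients gives $F(t,u)\ge\varepsilon(X^2+Y^2)+(1-\varepsilon)F(\bar t,\bar u)$. ∎

**Lemma 5** (Size of the potential). *Let $V_m=\|s_m-x^*\|^2-\|\Delta_m\|^2/c^2$ and $W_m=\frac54\sigma\beta\delta^2V_m$. Then*

$$\Lambda_m\ge\tfrac12\varepsilon c\,\ell_m,\qquad \Lambda_m\ge\varepsilon K_m+2u\beta\Theta^2\ell_{m-1}, \tag{2.9}$$

$$\Lambda_{m+1}\le\frac{15}\xi D_m+W_m-W_{m+1},\qquad \frac{\varepsilon\xi}{15}|W_m|\le\frac{\Lambda_m}6. \tag{2.10}$$

*Proof.* *(i) Lower bounds.* We have $Q_m\le cK_m$ and $\|r_m\|\|\Delta_m\|\le2\sqrt{c\ell_mK_m}$. With (2.7), these give

$$P_m+K_m\ge\big(\sqrt{c\ell_m}-\beta\sqrt{K_m}\big)^2.$$

In particular, $P_m+K_m\ge0$ and $c\ell_m\le2(P_m+K_m)+2K_m$. Both parts of (2.9) now follow from $t\ge1+\varepsilon$ and Lemma 2.

*(ii) Upper bound.* By convexity, $\|\Delta_{m+1}\|^2\le\beta\|\Delta_m\|^2+c\eta^2\|b_m\|^2$, so $K_{m+1}\le D_m/c$. By (2.7),

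$$P_{m+1}\le c\ell_m+\|r_m\|\|\Delta_{m+1}\|\le2c\ell_m+K_{m+1}.$$

Also $2c\ell_m\le D_m/(\mu\eta\Theta^2)$ and $2u\|b_m\|^2/\sigma\le D_m/c$. Lemma 2 and $t\le5/2$ then give

$$\Lambda_{m+1}\le\frac7\xi D_m+5u\beta\delta^2\Theta^2\ell_m. \tag{2.11}$$

To absorb the last term, note that (2.2) implies

$$V_{m+1}-V_m=2\eta\langle b_m,x_m-x^*\rangle+\frac{1+\beta}c\|\Delta_m\|^2.$$

Split $b_m=\Theta^2r_m+(b_m-\Theta^2r_m)$. Strong convexity and (2.4) give

$$\langle b_m,x_m-x^*\rangle\le-\Theta^2\ell_m-\frac{\mu\Theta^2}2\|x_m-x^*\|^2+\sqrt S\|b_m\|\|x_m-x^*\|\le-\Theta^2\ell_m+\frac{S\|b_m\|^2}{2\mu\Theta^2}.$$

Moreover, $u\beta\delta^2S=u\delta^2\nu(1-\beta^2)+cu\beta\delta^2S\le3c$. With $X,Y$ as in Lemma 4, we obtain

$$5u\beta\delta^2\Theta^2\ell_m\le W_m-W_{m+1}+\frac54\Big(\frac{6X^2}{\mu\eta\Theta^2}+\frac{2Y^2}c\Big)\le W_m-W_{m+1}+\frac8\xi D_m.$$

Together with (2.11), this is the first part of (2.10).

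*(iii) The distance term.* Since $s_m=x_{m-1}+\Delta_m/c$,

$$|V_m|\le2\|x_{m-1}-x^*\|^2+\frac{\|\Delta_m\|^2}{c^2}\le\frac{4\ell_{m-1}}\mu+\frac{2K_m}{\sigma c}.$$

So $\frac{\varepsilon\xi}{15}|W_m|\le\frac23\varepsilon u\beta\Theta^2\ell_{m-1}+\frac16\varepsilon K_m\le\Lambda_m/6$, by (2.9) and $\varepsilon\le1/4$. ∎

#### 2.2.2.4 Main Convergence Result

**Theorem 1** (Linear convergence of SPA-GBM). *Under Assumptions 1–4, let $c\in(0,1)$, $0<\eta<\bar\eta$ and $\varepsilon=\frac14(1-\eta/\bar\eta)$. Then, for all $m\ge0$,*

$$\boxed{\ \ell_m\le\frac6{\varepsilon\Theta^2}\Big(1-\frac\varepsilon{18}\min\{c,\mu\eta\Theta^2\}\Big)^m\ell_0.\ }$$

*Proof.* Let $\tilde\Lambda_m=\Lambda_m+\frac{\varepsilon\xi}{15}W_m$. By (2.10), $\frac56\Lambda_m\le\tilde\Lambda_m\le\frac76\Lambda_m$. Lemmas 4 and 5 give

$$\tilde\Lambda_m-\tilde\Lambda_{m+1}\ge\frac{\varepsilon\xi}{15}\Lambda_{m+1}\ge\frac{2\varepsilon\xi}{35}\tilde\Lambda_{m+1}.$$

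As $\varepsilon\xi\le1/4$, it follows that $\Lambda_m\le\frac75(1-\varepsilon\xi/18)^m\Lambda_0$. Finally, $\Lambda_0\le(c+5u\beta)\ell_0$, while (2.9) gives

$$\Lambda_m+\Lambda_{m+1}\ge\tfrac12\varepsilon\Theta^2(c+5u\beta)\ell_m.$$

Combining these three bounds proves the theorem. ∎

**Remark 1** (Size of the region). The first entry in (2.1) gives $\sigma\bar\eta\ge2c(2-c)$ for all $\mu$ and $\Theta$. Theorem 1 therefore covers every step $\eta<1/(2\sigma)$ allowed in [3] once $c\ge1-\sqrt3/2\approx0.134$. Since $\delta^2\nu\le\gamma^2/c$, the second entry gives

$$\sigma\bar\eta\ge\frac1{1+2\gamma^2/c}\ge\frac13\min\Big\{1,\frac c{\gamma^2}\Big\}. \tag{2.12}$$

### 2.2.3 Averaged Target Updates

SPA-GBM fits the residual of an averaged model. Fitting the average of the residuals instead removes the dependence of the safe step on $c$.

**Algorithm 2** (Target-averaged SPA-GBM). Set $q_{-1}=-\nabla L(s_0)$. Run Algorithm 1 with step 1 replaced by: fit $b_m$ to $q_m=\beta q_{m-1}-c\nabla L(s_m)$.

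Each round still uses one gradient and one learner. If $L$ is quadratic, then $q_m=-\nabla L(x_m)$ by induction, and the two algorithms coincide.

**Theorem 2** (Convergence for every averaging weight). *Under Assumptions 1–4, for every $c\in(0,1)$ and $0<\eta<2/\sigma$, Algorithm 2 satisfies*

$$\ell_m\le\frac4c\Big(1-\frac{1-\sigma\eta/2}{12}\min\{c,\mu\eta\Theta^2\}\Big)^m\ell_0.$$

*For quadratic losses, SPA-GBM satisfies the same bound.*

*Proof.* *(i) Energy.* Let $f_m=L(s_m)-L(x^*)$, $J_m=\frac12\eta\chi\|b_{m-1}\|^2$ and $\Psi_m=f_m+J_m$. We have $q_{-1}=q_0$ and $-\nabla L(s_m)=q_m+\chi(q_m-q_{m-1})$. Smoothness and Lemma 1 therefore give

$$\Psi_{m+1}\le\Psi_m-(1-u)\eta\|b_m\|^2. \tag{2.13}$$

*(ii) An averaged lower model.* Let $T_m$ be the tangent affine function of $L$ at $s_m$. Put $A_0=T_0$ and $A_m=\beta A_{m-1}+cT_m$. Then $A_m\le L$ and $\nabla A_m=-q_m$. The gap $G_m=L(s_m)-A_m(s_m)\ge0$ satisfies $G_0=0$ and

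$$G_{m+1}=\beta\big(G_m+f_{m+1}-f_m+\eta\|b_m\|^2\big).$$

So $H_m=G_m+\beta J_m$ obeys $H_{m+1}\le H_m-cG_m+u\eta\|b_m\|^2$, by (2.13). In addition,

$$f_m\le G_m+A_m(s_m)-A_m(x^*)\le G_m+\|q_m\|\sqrt{2f_m/\mu},$$

which implies $f_m\le2G_m+2\|b_m\|^2/(\mu\Theta^2)$.

*(iii) Contraction.* Let $\Phi_m=\Psi_m+\frac{1-u}2H_m$ and $E_m=\eta\|b_m\|^2+cG_m$. Then $\Phi_{m+1}\le\Phi_m-\frac{1-u}2E_m$. For $m\ge1$,

$$\Phi_{m+1}\le\Phi_m\le\frac52G_m+\frac{2\|b_m\|^2}{\mu\Theta^2}+\frac32J_m\le\frac{5(E_m+E_{m-1})}{2\xi}\le\frac{5(\Phi_{m-1}-\Phi_{m+1})}{(1-u)\xi}.$$

With $\rho=(1-u)\xi/12$, this yields $\Phi_{m+1}\le(1-\rho)^2\Phi_{m-1}$. Also $\Phi_1\le\Phi_0\le(1+3\chi)\ell_0\le3\ell_0/c$. Hence $cf_{m+1}\le3(1-\rho)^m\ell_0$. Convexity gives $\ell_{m+1}\le\beta\ell_m+cf_{m+1}$, and the claim follows by induction because $\rho\le c/4$. ∎

### 2.2.4 Inexact Fits

Greedily grown trees have least-squares leaf values, but their partitions need not be optimal. To model this, we replace Assumptions 3 and 4 by a weaker condition.

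**Assumption 5.** In every round, $\langle r_m,b_m\rangle=\|b_m\|^2$ and $\|b_m\|\ge\Theta\|r_m\|$.

Here and in Section 2.3 we use the function

$$p(z)=1+\beta-z-\beta/z=(1-z)(1-\beta/z).$$

A sequence $x_m=z^m$ satisfies $\Delta_{m+1}-\beta\Delta_m=-p(z)x_m$. The map $z\mapsto z+\beta/z$ sends circles of radius at least $\sqrt\beta$ to nested ellipses. Consequently, both roots of $p(z)=w$ lie in the open unit disc if and only if

$$\Big(1-\frac{\operatorname{Re}w}{1+\beta}\Big)^2+\Big(\frac{\operatorname{Im}w}c\Big)^2<1. \tag{2.14}$$

**Theorem 3** (Exact threshold for inexact fits). *Let $\Theta\le1-c/2$. SPA-GBM converges on every run satisfying Assumptions 1, 2 and 5 if and only if*

$$\frac{\sigma\eta}2<u^\dagger:=\frac{1-\beta^2}{(1+\beta)^2-4\beta\Theta^2}.$$

*In that case the convergence is linear.*

*Proof.* *Necessity.* Take $L(x)=\frac\sigma2\|x\|^2$ on $\mathbb R^2=\mathbb C$, with $x_0\ne0$ and $b_m=(\Theta^2-i\Theta\sqrt S)r_m$. Assumption 5 holds. For $w=\sigma\alpha(\Theta^2-i\Theta\sqrt S)$, condition (2.14) reduces to $u<u^\dagger$. Neither root equals $1$, so the start $x_{-1}=x_0$ excites both modes. Thus $x_m\not\to0$ when $u\ge u^\dagger$.

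*Sufficiency.* Put $\tau=\sqrt S/\Theta$ and $q=c/(1+\beta)$. The hypothesis on $\Theta$ says that $\tau^2-q^2\ge2q$. Define $\omega\in(0,\pi/2)$ by $\tan(\omega/2)=q/\tau$. Then $\tan\omega\le\tau$, so there is $\beta'\in[0,\beta)$ with $\tau(\beta-\beta')=(\beta+\beta')\tan\omega$. Let

$$R=\sqrt{(\beta+\beta')^2+\tau^2(\beta-\beta')^2}=(\beta+\beta')\cos\omega+\tau(\beta-\beta')\sin\omega.$$

Substituting $\beta=\frac{1-q}{1+q}$ and the half-angle formulas gives

$$1-\beta\cos\omega-\beta\tau\sin\omega=\beta-\cos\omega+\tau\sin\omega=\frac{cq(1+\tau^2)}{\tau^2+q^2}=cu^\dagger.$$

Therefore $1+\beta\beta'-R=(1+\beta')cu^\dagger$.

Let $v=\Delta_{m+1}-\beta'\Delta_m$, and write $|f\wedge g|$ for the area of the parallelogram spanned by $f$ and $g$. The error $r_m-b_m$ is orthogonal to $b_m$ and has norm at most $\tau\|b_m\|$. Hence

$$\begin{aligned}\alpha\langle r_m,v\rangle&\ge\langle\alpha b_m,v\rangle-\tau|\alpha b_m\wedge v|\\&=\|\Delta_{m+1}\|^2+\beta\beta'\|\Delta_m\|^2-(\beta+\beta')\langle\Delta_m,\Delta_{m+1}\rangle-\tau(\beta-\beta')|\Delta_m\wedge\Delta_{m+1}|\\&\ge(1-R/2)\|\Delta_{m+1}\|^2+(\beta\beta'-R/2)\|\Delta_m\|^2,\end{aligned}$$

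where the last step uses Cauchy–Schwarz and Young's inequality.

Set $a_1=1-R/2-cu$ and $a_0=\beta\beta'-R/2-\beta'cu$. Their sum is $(1+\beta')c(u^\dagger-u)>0$. Since $u<u^\dagger\le1/(1+\beta)$, we also have $a_1>a_0$, so $a_1>0$. The inequalities (2.7), with weights $1$ and $\beta'$, show that

$$\Gamma_m=\alpha(\ell_m-\beta'\ell_{m-1})+a_1\|\Delta_m\|^2\quad\text{satisfies}\quad\Gamma_{m+1}\le\Gamma_m-(a_0+a_1)\|\Delta_m\|^2.$$

We have $\ell_m\le\beta'\ell_{m-1}+\Gamma_m/\alpha$. If some $\Gamma_m$ were negative, $\ell_j$ would eventually be negative, so $\Gamma_m\ge0$. Moreover,

$$\ell_m\le\frac{\|\Delta_{m+1}-\beta\Delta_m\|^2}{2\mu\Theta^2\alpha^2},$$

so $\Gamma_m\le C(\Gamma_m-\Gamma_{m+2})$ for a constant $C$ depending only on the parameters. Thus $\Gamma_m$ decays geometrically, and so does $\ell_m$. ∎

**Remark 2.** If $\Theta>1-c/2$, Assumption 5 also holds with $1-c/2$ in place of $\Theta$, where $u^\dagger=1/(1+\beta)>1/2$. The criterion is therefore exact for every $\Theta$ when $\sigma\eta\le1$. For example, with $c=0.1$ and $\Theta=1/2$, inexact fits can diverge on the squared loss at $\sigma\eta=0.15$. By Theorem 2, exact fits converge on that loss for all $\sigma\eta<2$.

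## 2.3 Worst-Case Instances

We return to Assumptions 1–4. A counterexample must now use one fixed class $\mathcal B$, so each learner competes with those chosen in all other rounds.

### 2.3.1 From Orbits to Instances

Consider an empirical risk on a subspace $\mathcal F\subseteq\mathbb R^N$ whose per-sample losses have second derivatives in $[\mu,\sigma]$. It satisfies Assumptions 1 and 2. Different samples may have different losses, indexed by their labels.

For a sequence $(x_m)_{m\ge-1}$ in $\mathcal F$, now with $x_{-1}$ arbitrary, put $r_m=-\nabla L(x_m)$ and $b_m=(\Delta_{m+1}-\beta\Delta_m)/\alpha$. Call the sequence an *admissible orbit* if, for all $i,j\ge0$,

$$\langle r_i,b_i\rangle=\|b_i\|^2,\qquad\|b_i\|\ge\Theta\|r_i\|,\qquad|\langle r_i,b_j\rangle|\le\|b_i\|\|b_j\|. \tag{2.15}$$

A *standard run* is a run of Algorithm 1 from the best constant model, on an empirical risk and a class satisfying Assumptions 1–4. Let $\mathcal R(h)$ be the largest modulus of a root of $p(z)=\alpha h$. By (2.14), $\mathcal R(\mu)<1$ whenever $\sigma\eta\le2$.

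**Lemma 6** (Realization). *Let $\mu<\sigma$ and $\Theta<1$.*

*(a) An admissible orbit with $x_{-1}=x_0$ has the same loss gaps as some standard run.*

*(b) If an admissible orbit has $\|r_m\|=\|r_0\|z^m>0$ with $z>\mathcal R(\mu)$, then some standard run has $\inf_m\ell_m/z^{2m}>0$.*

*Proof.* (a) Translate the losses so that $x_0=0$. For each sample with loss $\phi$, add a sample with loss $\phi(-\,\cdot)$, and use the model space $\mathcal F\oplus\mathcal F$. The best constant is now $0$, and $(x_m,-x_m)$ is an isometric copy of the orbit. Its residuals lie in the proper subspace $\mathcal U=\{(f,-f)\}$.

Let $\mathcal B$ consist of the cone $\{h:\|\operatorname{proj}_{\mathcal U}h\|\le\Theta\|h\|\}$ together with the closure of the union of the lines through the $b_j$. Any vector reaches the cone by a rotation away from $\mathcal U$ of at most $\arccos\Theta$, so Assumption 3 holds. By (2.15), $|\langle r_i,h\rangle|\le\|b_i\|\|h\|$ for all $h\in\mathcal B$. Hence $b_i$ is an exact fit of $r_i$.

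(b) We attach a large decaying component that hides the initial velocity. Add two samples with quadratic losses of curvatures $h_1,h_2\in(\mu,\sigma)$, close enough to $\mu$ that $\mathcal R(h_1),\mathcal R(h_2)<z$. The enlarged sample rescales the norm on the original block by a constant, which does not affect (2.15). Let $H=\operatorname{diag}(h_1,h_2)$, and define

$$w_0=(1,1),\qquad w_1=w_0-\kappa\alpha Hw_0,\qquad w_{m+1}=w_m+\beta(w_m-w_{m-1})-\alpha Hw_m\quad(m\ge1).$$

For $\kappa=1$, the coordinates of $w_m$ are the values at $h_1$ and $h_2$ of a single polynomial of degree $m$. After excluding countably many $h_2$, no $Hw_m$ with $m\ge1$ is then a multiple of $Hw_0$.

For large $M$, consider $\hat x_m=(Mw_m,x_m)$ for $m\ge0$, with $\hat x_{-1}=\hat x_0$. Its residuals and fits are

$$\hat r_m=(-MHw_m,r_m),\qquad\hat b_0=(-M\kappa Hw_0,\Delta_1/\alpha),\qquad\hat b_m=(-MHw_m,b_m)\quad(m\ge1).$$

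For $i,j\ge1$, conditions (2.15) follow blockwise, using Cauchy–Schwarz for the third. The first condition at $i=0$ has the form $M^2\kappa(1-\kappa)=\text{const}$. We solve it with $\kappa=1+O(M^{-2})$.

Let $d(f,g)$ be the sine of the angle between the lines through $f$ and $g$. This is a metric on lines. The remaining conditions are

$$d(\hat r_0,\hat b_0)\le\sqrt S,\qquad d(\hat r_m,\hat b_0)\ge d(\hat r_m,\hat b_m),\qquad d(\hat r_0,\hat b_m)\ge d(\hat r_0,\hat b_0)\quad(m\ge1).$$

Put $e=(Hw_0,0)$ and $\psi_m=d(\hat r_m,e)$. Both $\hat r_0$ and $\hat b_0$ are within $C/M$ of $e$ in this metric, for a constant $C$. Also

$$d(\hat r_m,\hat b_m)\le\sqrt S\,\frac{\|r_m\|}{\|\hat r_m\|}\le\sqrt S\,\psi_m.$$

By the triangle inequality, it suffices that $2C/M\le\sqrt S$ and $(1-\sqrt S)\psi_m\ge3C/M$ for all $m\ge1$. Now

$$M\psi_m\ge\Big(\frac{\|Hw_m\|}{\|r_m\|}+\frac1M\Big)^{-1},$$

and $\|Hw_m\|/\|r_m\|\to0$ uniformly for $\kappa$ near $1$. This settles all $m$ beyond a fixed index, for all large $M$. For each of the finitely many other $m$, $\psi_m$ has a positive limit as $M\to\infty$.

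So $\hat x$ is admissible for large $M$. Apply (a), and note that its loss gaps are at least $\|\hat r_m\|^2/(2\sigma)$. ∎

### 2.3.2 Sharpness of the Step Size

**Theorem 4** (Non-convergence). *Let $\mu<\sigma$, $\Theta<1$ and $5000\,c/\gamma^2\le\sigma\eta\le2$. Then some standard run has $\inf_m\ell_m>0$.*

*Proof.* By Lemma 6(b), it suffices to find an admissible orbit with constant nonzero residual norm. We use the orbit

$$x_m=(e^{im\omega},\ \zeta e^{2im\omega})\in\mathbb C^2$$

and a loss that couples its two frequencies.

*(i) Parameters.* The hypothesis forces $c\le1/2500$. Put $a=(\sigma+\mu)/2$ and $v=\delta/32$. Let $\omega\in(0,\pi/2)$ range over the interval on which

$$A=\frac{(1+\beta)(1-\cos\omega)}{a\alpha}\in[1/2,2].$$

On this interval $\lambda=2(1+\cos\omega)\in[3.9,4]$. The numbers $k_j=\frac c{1+\beta}\cot(j\omega/2)$ satisfy $0<k_2\le k_1/2$ and

$$k_1^2\le\frac{8c}{(1+\beta)\sigma\eta}\le v^2S.$$

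Define

$$d=\frac{(\lambda-1)v}{1-2\lambda v^2}\in[2.9v,\,3.1v],\qquad\varrho=1+2dv\in[1,\,1.01],$$

so that $v+d=\lambda\varrho v$. Let $w$ be the smaller root of

$$2\lambda k_2w^2-2(\lambda-1)dw+\big[\varrho k_1+2\lambda k_2(v^2+dv)\big]=0. \tag{2.16}$$

The bracket is positive and at most $1.03k_1$, and $(\lambda-1)d\ge8.4v$. So the discriminant is positive, $w$ is continuous in $\omega$, and

$$0<w\le\frac{1.03k_1}{8.4v}\le\frac{k_1}{8v}\le\frac{\sqrt S}8.$$

Put $\zeta=v+iw$ and $I=\varrho k_1+2dw$. Then $|\zeta|\le0.13$ and $0<I\le2v\sqrt S$.

*(ii) The loss.* Take seven samples $\theta_n=2\pi n/7$. Identify $(z_1,z_2)\in\mathbb C^2$ isometrically with the function

$$f(\theta)=\sqrt2\operatorname{Re}(z_1e^{i\theta}+z_2e^{2i\theta})$$

on these samples, and let $\mathcal F$ be the resulting space. Give each sample the loss

$$\phi(f)=a\Big(\frac{f^2}2+\frac{\sqrt2\,d}3f^3\Big)\qquad\text{for }|f|\le\sqrt2(1+|\zeta|),$$

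continued on each side with constant second derivative. Then $|\phi''/a-1|\le4d(1+|\zeta|)\le\delta/2$, so $\phi''\in[\mu,\sigma]$.

The orbit stays in the cubic range. Frequencies $1,\dots,6$ average to zero over the samples, so in that range

$$L=a\big(\tfrac12|z_1|^2+\tfrac12|z_2|^2+d\operatorname{Re}(z_1^2\bar z_2)\big),\qquad\nabla L=a\,(z_1+2d\bar z_1z_2,\ z_2+dz_1^2).$$

With $T_\theta=\operatorname{diag}(e^{i\theta},e^{2i\theta})$, we obtain $r_m=-aT_{m\omega}G$ and $b_m=-aA\,T_{m\omega}E$, where

$$G=(1+2d\zeta,\ \zeta+d),\qquad E=\big(1-ik_1,\ \lambda(1-ik_2)\zeta\big).$$

*(iii) Projection and angle.* Using $v+d=\lambda\varrho v$,

$$G-\varrho E=i\big(I,\ \varrho\lambda k_2\zeta-(\varrho\lambda-1)w\big).$$

Hence $\|G-\varrho E\|\le(0.07+0.01+0.38)\sqrt S\le\sqrt S/2$. Since $\|E\|\ge1$, the ratio $\langle G,E\rangle/\|E\|^2$ is within $1/2$ of $\varrho$, and so lies in $[1/2,2]$.

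By the intermediate value theorem, we can fix $\omega$ so that this ratio equals $A$. This is the first condition in (2.15). The second follows because $\|G\|\ge1$ and

$$\frac{\|r_m-b_m\|}{\|r_m\|}\le\frac{\|G-\varrho E\|}{\|G\|}\le\sqrt S.$$

*(iv) Optimality across rounds.* It remains to show that $C(\theta)=\langle T_\theta G,E\rangle$ satisfies $|C(\theta)|\le C(0)$. We have $C(\theta)=\operatorname{Re}(C_1e^{i\theta}+C_2e^{2i\theta})$, with

$$C_1=(\varrho+2idw)(1+ik_1),\qquad C_2=\lambda(|\zeta|^2+dv-idw)(1+ik_2).$$

Here $\operatorname{Im}C_1=I$, and (2.16) says that $\operatorname{Im}C_2=-I/2$. The real parts satisfy

$$R_1=\varrho-2dwk_1\ge1,\qquad R_2\ge\lambda(v^2+dv)\ge15v^2.$$

Direct expansion gives

$$C(0)-C(\theta)=(1-\cos\theta)(R_1+I\sin\theta)+2R_2\sin^2\theta,$$

$$C(0)+C(\theta)=(1+\cos\theta)(R_1-I\sin\theta)+2R_2\cos^2\theta+2I\sin\theta\cos\theta.$$

The first expression is nonnegative because $I\le1/16$. The second is nonnegative because $1+\cos\theta\ge\frac12\sin^2\theta$ and $I^2\le4v^2\le(R_1-I)R_2$. ∎

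**Corollary 1** (The critical step). *Let $\mu<\sigma$ and $\Theta<1$. Let $\eta_{\rm crit}$ be the largest number in $[0,2/\sigma]$ such that all standard runs converge for all $\eta<\eta_{\rm crit}$. Then, for every $c\in(0,1)$,*

$$\boxed{\ \frac13\min\Big\{1,\frac c{\gamma^2}\Big\}\le\sigma\eta_{\rm crit}\le5000\min\Big\{1,\frac c{\gamma^2}\Big\}.\ }$$

*In particular, the convergence asserted in [3, Theorem 1] fails for some $\eta<1/(2\sigma)$ whenever $c<10^{-4}\gamma^2$.*

*Proof.* Combine Theorem 1, inequality (2.12) and Theorem 4. ∎

**Remark 3** (The constant 2 in Theorem 2 is sharp). Let $\mu<\sigma$, and let $n\ge6$ be even with $\cos(\pi/n)\ge\Theta$. Put $\omega=2\pi/n$, $c=1-\cos\omega$ and $\eta=2/\sigma$. For $L=\frac\sigma2\|x\|^2$ on $\mathbb C$, the orbit $x_m=e^{im\omega}$ has

$$b_m=\cos(\omega/2)\,e^{-i\omega/2}\,r_m.$$

The line through any $b_j$ makes an angle of at least $\omega/2$ with any $r_i$, so the orbit is admissible. The construction in Lemma 6(b) keeps the loss quadratic. Hence both algorithms can fail at $\eta=2/\sigma$, for arbitrarily small $c$.

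### 2.3.3 Sharpness of the Rate

**Theorem 5** (Rate lower bound). *Let $\mu<\sigma$, $\Theta<1$ and $\mu\eta\le1$. Some standard run on a quadratic loss satisfies*

$$\limsup_{m\to\infty}\ell_m^{1/m}\ge1-\min\{c,\ 12\mu\eta\Theta^2\}.$$

*Proof.* First take $L=\frac\mu2x^2$ on $\mathbb R$, with $b_m=r_m$ and $x_{-1}=x_0\ne0$. Both modes are excited, and the roots have product $\beta$. So $\limsup\ell_m^{1/m}=\mathcal R(\mu)^2\ge\beta$. By Lemma 6(a), this settles the case $c\le12\mu\eta\Theta^2$.

Otherwise, $z_0=1-6\mu\eta\Theta^2>1-c/2$. Consider

$$g(z)=\alpha\mu\Big(\frac{\Theta^2}{p(z)}+\frac S{p(-z)}\Big).$$

We have $p(z_0)\ge3\alpha\mu\Theta^2$ and $p(-z_0)\ge3/2$, so $g(z_0)\le1$. Also $g(z)\to\infty$ as $z\uparrow1$. Choose $z\in[z_0,1)$ with $g(z)=1$. Then $z^2\ge1-12\mu\eta\Theta^2$, so the first example suffices if $\mathcal R(\mu)\ge z$.

If $\mathcal R(\mu)<z$, take $L=\frac\mu2\|x\|^2$ on $\mathbb R^2$. In orthonormal coordinates, let $x_m=-r_m/\mu$ with

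$$r_m=\alpha\mu z^m\Big(\frac\Theta{p(z)},\ \frac{(-1)^m\sqrt S}{p(-z)}\Big),\qquad\text{so that}\qquad b_m=z^m\big(\Theta,\ (-1)^m\sqrt S\big).$$

The first and third conditions of (2.15) follow from $g(z)=1$. For the second, $p(-z)\ge p(z)>0$ gives $\|r_0\|^2\le\alpha\mu/p(z)\le\Theta^{-2}$. Lemma 6(b) completes the proof. ∎

The losses in Theorem 5 are quadratic, so the bound applies to Algorithm 2 as well. For steps up to half of their respective bounds, the contraction rates in Theorems 1 and 2 are therefore optimal within absolute constants.

# Chapter 3. Conclusion

With exact weak learners, the critical step of SPA-GBM has order $\sigma^{-1}\min\{1,c/\gamma^2\}$ and its worst-case contraction has order $\min\{c,\mu\eta\Theta^2\}$. No safe step independent of $c$ exists when $\mu<\sigma$ and $\Theta<1$. Averaging the residuals restores such a step, with the sharp constant $2$ and no additional fits. With inexact fits the safe step shrinks with $c$ even for the squared loss, and Theorem 3 gives its exact value.

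Three questions remain open. The constants in Corollary 1 are far apart, and we have not determined the exact critical step under Assumption 4. Steps above $2/\sigma$ are not analyzed. Finally, the classes in our counterexamples are built for the purpose, so particular families of trees may tolerate larger steps.
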